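\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cd}{c_{\mathrm d}}
\newcommand{\cs}{c_{\mathrm d}^{\sharp}}
\newcommand{\Gd}{\mathcal G_{\mathrm d}}
\newcommand{\Gam}{\Gamma_{\mathrm d}}
\newcommand{\Rec}{\mathcal R}
\newcommand{\Orb}{\mathcal O}
\newcommand{\eb}{\bar e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Critical Discontinuous Coupling for Convergence\\ in Strongly Coupled Networks of Heterogeneous Systems}
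\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-identical nonlinear systems can be synchronized exactly by adding sign coupling to diffusive coupling. We ask how large the discontinuous gain must be when the diffusive gain is large. We introduce a threshold $\cs$: the largest mismatch per edge across a cut of the graph, taken over the chain-recurrent set of the averaged dynamics only. For continuous agents with a gain-independent ultimate bound, connected undirected layers and the known positivity conditions on the inner coupling matrices, every gain above $\cs$ yields synchronization in finite time once diffusion is strong enough. Suppose also that the agents are $C^1$, that the discontinuous coupling matrix is diagonal in the Lyapunov metric, and that the recurrent set consists of finitely many hyperbolic equilibria and cycles. Then, for all large diffusive gains, global asymptotic synchronization holds if and only if the discontinuous gain is at least $\cs$. For the van der Pol network of Coraggio, DeLellis and di Bernardo, under strong diffusion, the certified gain falls from $119.93$ to $3.2$.
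\end{abstract}

\section{Introduction}

Generators in a grid, robots in a formation and neurons in a circuit have to move together although no two of them obey the same equations. Exact agreement then requires a coupling that keeps exerting a force when the disagreement has vanished. A relay has this property, and its amplitude determines both the actuation needed and the severity of chattering.

Strong diffusive coupling of non-identical agents was analysed in \cite{kim,panteley,lee}. The network was shown to follow approximately an averaged, or \emph{blended}, dynamics, in general with a residual error. Asymptotic convergence was obtained in \cite[Theorem 3]{lee} when the mismatch between the agents vanishes on an exponentially stable attractor. Equilibria and periodic solutions were studied by singular perturbations in \cite{maghenem}. Sign coupling was used for average tracking in \cite{chen} and for heterogeneous phase oscillators in \cite{mariano}. Exact gain conditions are available for convex optimization with a total variation penalty, in terms of graph cuts \cite{benameur}, and for scalar integrators on digraphs under worst-case bounded disturbances \cite{li}.

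For general nonlinear agents, the closest result is due to Coraggio, DeLellis and di Bernardo \cite[Theorem 8]{source}, who built on their study of identical piecewise-smooth systems \cite{pws}. They proved that an ultimately bounded network of QUAD (one-sided Lipschitz) agents synchronizes asymptotically if its diffusive and discontinuous gains satisfy $c>c^*$ and $\cd\ge\cd^*$. Their $\cd^*$ divides the worst mismatch on the whole absorbing ball by the density of the sparsest cut. They note that it is conservative, and the smallest gain for which such a statement holds was left undetermined.

Here we identify that gain for a broad class of networks. We replace $\cd^*$ with a number $\cs\le\cd^*$, which involves the mismatch only on the recurrent set of the blended dynamics. Theorem~\ref{thm:general} shows that, for large $c$, any $\cd>\cs$ gives convergence in finite time, without the QUAD assumption. When the discontinuous coupling matrix is diagonal in the Lyapunov metric, it also shows that at any $\cd<\cs$ and large $c$ an arbitrarily small disturbance can prevent convergence. If in addition the agents are $C^1$ and the recurrent set is a finite union of hyperbolic closed orbits, Theorem~\ref{thm:exact} shows that, for large $c$, the condition $\cd\ge\cs$ is necessary and sufficient for the undisturbed network. That theorem allows the discontinuous layer to be disconnected or rank-deficient. The diffusive gain required by these theorems may exceed $c^*$; explicit gains, which contain those of \cite{source}, are given in Proposition~\ref{prp:explicit}.

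We use the quadratic Lyapunov function of \cite{source}, the cut norm of \cite{benameur}, and the slow--fast viewpoint of \cite{kim,panteley,lee}. The link between perturbed trajectories and chain recurrence goes back to \cite{conley,benaim}, and the retract argument in the Appendix is Wa\.zewski's \cite[Chapter X]{hartman}.

\section{Problem description and preliminaries}

We study $N\ge2$ agents governed by
\begin{equation}\label{eq:network}
\dot x_i=f_i(x_i,z)+u_i,\quad i=1,\dots,N,\qquad \dot z=g(\bar x,z),
\end{equation}
where $x_i\in\RR^n$, a bar denotes the stack of $N$ node vectors, and $f_i,g$ are continuous. The vector $z$ collects any variables on which the protocol does not act, such as internal states or an exosystem. It may be absent, as it is in \cite{source}. The norm $\norm\cdot$ is Euclidean.

\emph{Control objective.}\quad
A solution \emph{synchronizes} if $x_i-x_j\to0$ for all $i,j$. It does so \emph{in finite time} if these differences vanish from some time on. \emph{Global asymptotic synchronization} means that every solution synchronizes. We look for the least discontinuous gain that ensures this for all large diffusive gains.

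\emph{Control design.}\quad
We keep the protocol of \cite{source},
\begin{equation}\label{eq:protocol}
u_i=-c\sum_{j=1}^N L_{ij}\Gamma(x_j-x_i)-\cd\sum_{j=1}^N L^{\mathrm d}_{ij}\Gam\sign(x_j-x_i),
\end{equation}
where $c,\cd\ge0$ and $L,L^{\mathrm d}$ are the Laplacians of undirected unweighted graphs $\mathcal G,\Gd$ on $\mathcal V=\{1,\dots,N\}$. Solutions are in the sense of Filippov \cite{filippov}. Thus, at almost every time, the sign on an edge $\{i,j\}$ is replaced by a vector $\sigma_{ij}=-\sigma_{ji}\in[-1,1]^n$ that agrees with $\sign(x_j-x_i)$ on the nonzero components of $x_j-x_i$.

Throughout the paper we assume that $\mathcal G$ is connected and that there is $P=P\T>0$ such that
\begin{equation}\label{eq:standing}
\sym(P\Gamma)>0,\qquad
\gamma_h\triangleq(P\Gam)_{hh}-\sum_{k\ne h}|(P\Gam)_{hk}|\ge0,\quad h=1,\dots,n.
\end{equation}
The hypothesis $\mu_\infty^-(P\Gam)>0$ of \cite{source} reads $\min_h\gamma_h>0$. Our necessity statements also require $P\Gam$ to be diagonal. This holds, for example, if $\Gam=I$ and $\sym\Gamma>0$ (take $P=I$), or if $\Gam=\Gam\T>0$ and $\Gamma\in\{I,\Gam\}$ (take $P=\Gam^{-1}$). We set $\lambda\triangleq\lambda_2(L)\lambda_{\min}(\sym(P\Gamma))>0$.

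\emph{Preliminary definitions and lemmas.}\quad
Let $\tilde x\triangleq\frac1N\sum_ix_i$, $e_i\triangleq x_i-\tilde x$ and $\xi\triangleq(\tilde x,z)$. The stack $\eb$ always ranges over the subspace $\sum_ie_i=0$. In these coordinates the network is
\begin{equation}\label{eq:split}
\dot\xi=\Phi(\xi,\eb)+w,\qquad \dot e_i=d_i(\xi,\eb)+u_i+v_i,
\end{equation}
with $w=0$, $\bar v=0$, and
\[
\Phi(\xi,\eb)\triangleq\Big(\frac1N\sum_jf_j(x_j,z),\,g(\bar x,z)\Big),\qquad
d_i(\xi,\eb)\triangleq f_i(x_i,z)-\frac1N\sum_jf_j(x_j,z).
\]
Any additive disturbance in \eqref{eq:network} is represented by measurable signals $w(t),\bar v(t)$ with $\sum_iv_i=0$. Its \emph{size} is the essential supremum of $\max(\norm w,\norm{\bar v})$. It is \emph{common-mode} if $\bar v=0$, that is, if all agents receive the same signal. There is no disturbance unless one is mentioned. The \emph{blended dynamics} is
\begin{equation}\label{eq:blended}
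\dot\xi=F(\xi)\triangleq\Phi(\xi,0).
\end{equation}

\begin{definition}[Confined solutions]
Fix a compact set $\Omega$ of states $(\xi,\eb)$, and let $K$ be its projection on $\xi$. A solution is \emph{confined} if it exists for all $t\ge0$ and lies in $\Omega$ for all large $t$. The network is \emph{ultimately bounded to $\Omega$} if, for all gains, all its undisturbed maximal solutions are confined.
\end{definition}

The semipassivity criterion in \cite[Proposition 7]{source} yields such a set, since the radius constructed there does not involve the gains.

\begin{definition}[Cut ratio]
Let $\partial S$ be the set of edges of $\Gd$ with exactly one end in $S\subset\mathcal V$. For stacks with zero sum, define
\[
\TV(\eb)\triangleq\sum_{h=1}^n\gamma_h\sum_{\{i,j\}\in\Gd}|e_{i,h}-e_{j,h}|,\qquad
\norm{\bar v}_*\triangleq\max_h\max_{\varnothing\ne S\subsetneq\mathcal V}\frac{\big|\sum_{i\in S}(Pv_i)_h\big|}{\gamma_h|\partial S|},
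\]
with $0/0=0$ and $a/0=+\infty$ for $a>0$. The \emph{cut ratio} at $\xi$ is $\kappa(\xi)\triangleq\norm{\bar d(\xi,0)}_*$.
\end{definition}

If $\Gd$ is connected and all $\gamma_h>0$, then $\TV$ and $\norm\cdot_*$ are norms on the zero-sum subspace, and $\kappa$ is continuous. The next lemma is \cite[Proposition 3]{benameur} applied to each component. We include its short proof, which also covers the degenerate cases.

\begin{lemma}\label{lem:cut}
If $\sum_iv_i=0$ and $\norm{\bar v}_*<\infty$, then $\sum_ie_i\T Pv_i\le\norm{\bar v}_*\TV(\eb)$.
\end{lemma}
\begin{proof}
Fix $h$ and let $S_\theta\triangleq\{i\mid e_{i,h}>\theta\}$. As $\sum_i(Pv_i)_h=0$,
\[
\sum_ie_{i,h}(Pv_i)_h=\int_\RR\sum_{i\in S_\theta}(Pv_i)_h\,\mathrm d\theta\le\norm{\bar v}_*\,\gamma_h\int_\RR|\partial S_\theta|\,\mathrm d\theta .
\]
The last integral equals $\sum_{\{i,j\}\in\Gd}|e_{i,h}-e_{j,h}|$. Now sum over $h$.
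\end{proof}

\begin{definition}[Recurrent set and critical gain]
A \emph{$\delta$-loop} is a periodic, locally absolutely continuous curve $\zeta$ with $\dist(\zeta,K)\le\delta$ and $\norm{\dot\zeta-F(\zeta)}\le\delta$ almost everywhere. Let $\Rec_\delta$ be the closure of the union of all $\delta$-loops. We define
\begin{equation}\label{eq:threshold}
\Rec\triangleq\bigcap_{\delta>0}\Rec_\delta,\qquad \cs\triangleq\sup_{\xi\in\Rec}\kappa(\xi).
\end{equation}
\end{definition}

This is Conley's notion of chain recurrence \cite{conley}, in a form that does not need uniqueness of solutions. The sets $\Rec_\delta$ are compact and nested. Hence $\Rec$ is a compact subset of $K$, and it contains every \emph{closed orbit} (equilibrium or periodic orbit) of \eqref{eq:blended} in $K$. Through each $p\in\Rec$ passes a solution of \eqref{eq:blended} that is defined on $\RR$ and stays in $\Rec$: apply the Arzel\`a--Ascoli theorem to $1/k$-loops $\zeta_k$ with $\zeta_k(0)\to p$.

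For $F\in C^1$, an equilibrium is \emph{hyperbolic} if its Jacobian has no eigenvalue on the imaginary axis. A periodic orbit is hyperbolic if the Floquet multiplier $1$ is simple and no other multiplier has modulus $1$.

\section{Localization of heterogeneous networks}

In this Section we show that strong diffusion brings every confined solution close to $\Rec\times\{0\}$, whatever the value of $\cd$. Let
\[
V\triangleq\frac12\sum_ie_i\T Pe_i,\qquad
\chi\triangleq\frac1\lambda\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad
\Omega_1\triangleq\Omega\cup\{\dist(\xi,K)\le1,\ \norm\eb\le1\}.
\]
Let $C_0$ be the maximum of $\chi\norm{(I_N\otimes P)(\bar d+\bar v)}$ over $(\xi,\eb)\in\Omega_1$ and $\norm{\bar v}\le1$.

\begin{lemma}\label{lem:lyap}
Along \eqref{eq:split}, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V\le\Big[\sum_ie_i\T P(d_i+v_i)-\cd\TV(\eb)\Big]-c\lambda\norm\eb^2 .
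\end{equation}
Moreover, for $c>C_0$ and $\norm{\bar v}\le1$:
\begin{enumerate}[(i)]
\item if the bracket is at most $m(t)\norm\eb$ for large $t$, with $m\ge0$, then $\limsup\norm\eb\le(\chi/c)\limsup m$; in particular, confined solutions satisfy $\limsup\norm\eb\le C_0/c$;
\item if $\eb(0)=0$, then $\norm\eb\le C_0/c$ for as long as $\dist(\xi,K)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The diffusive layer contributes $-c\,\eb\T(L\otimes\sym(P\Gamma))\eb\le-c\lambda\norm\eb^2$ to $\dot V$. An edge $\{i,j\}$ of $\Gd$, with $\Delta=e_j-e_i$, contributes $-\cd\Delta\T P\Gam\sigma_{ij}$. This is at most $-\cd\sum_h\gamma_h|\Delta_h|$ by \eqref{eq:standing}, which proves \eqref{eq:Vdot}.

Suppose that the bracket is at most $m_0\norm\eb$ on some time interval, and let $V_0=\frac12\lambda_{\max}(P)(m_0/c\lambda)^2$. If $V>V_0$, then $c\lambda\norm\eb>m_0$ and $\dot V<0$. For each $\varepsilon>0$, this derivative is bounded away from zero on $V\ge V_0+\varepsilon$. Also, $V\le V_0$ implies $\norm\eb\le\chi m_0/c$. This gives (i). On $\Omega_1$ we may take $m_0=C_0/\chi$, and (ii) follows because $C_0/c<1$.
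\end{proof}

\begin{proposition}\label{prp:local}
For every $\rho>0$ there are $c_\rho,\delta_\rho>0$ with the following property. If $c\ge c_\rho$, $\cd\ge0$ and the disturbance has size at most $\delta_\rho$, then every confined solution satisfies $\dist(\xi,\Rec)\le\rho$ and $\norm\eb\le\rho$ for all large $t$.
\end{proposition}
\begin{proof}
By compactness, there is $\delta\in(0,1]$ such that $\Rec_{2\delta}\subset\{\dist(\cdot,\Rec)<\rho\}$. Choose $\rho'\in(0,\rho]$ so that $\norm{\Phi(\xi,\eb)-F(\xi)}\le\delta/2$ whenever $\xi\in K$ and $\norm\eb\le\rho'$. Take $\delta_\rho=\delta/2$ and $c_\rho>C_0\max(1,1/\rho')$. By Lemma~\ref{lem:lyap}, for almost all large $t$,
\[
\xi\in K,\qquad\norm\eb\le\rho',\qquad\norm{\dot\xi-F(\xi)}\le\delta .
\]
Let $p$ be a limit point of $\xi(t)$ as $t\to\infty$, and let $\varepsilon>0$. Pick large times $t_1$ and $t_2\ge t_1+1$ at which $\xi$ is within $\varepsilon$ of $p$. Extend periodically the curve
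\[
\zeta(t)\triangleq\xi(t)+\frac{t-t_1}{t_2-t_1}\big(\xi(t_1)-\xi(t_2)\big),\qquad t\in[t_1,t_2].
\]
On $[t_1,t_2]$, both $\norm{\zeta-\xi}$ and $\norm{\dot\zeta-\dot\xi}$ are at most $2\varepsilon$. Since $F$ is uniformly continuous near $K$, the curve $\zeta$ is a $2\delta$-loop when $\varepsilon$ is small. It passes within $\varepsilon$ of $p$, so $p\in\Rec_{2\delta}$. All limit points of the bounded curve $\xi$ therefore lie in the open set $\{\dist(\cdot,\Rec)<\rho\}$, and $\xi$ eventually remains there.
\end{proof}

In particular, $\Rec$ is nonempty when the network is ultimately bounded to $\Omega$.

\section{Critical gain for convergence of heterogeneous networks}

The main results need one more ingredient: a solution cannot synchronize if it keeps returning near a point where some cut is overloaded.

\begin{lemma}\label{lem:obstruction}
Let $P\Gam$ be diagonal and $\kappa(p)>\cd$. There are $\rho,k>0$, independent of $c\ge1$, such that every solution on $[0,\infty)$ with a common-mode disturbance of size at most $1$ satisfies
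\[
\liminf_{t\to\infty}\norm{\xi-p}<\rho\quad\Longrightarrow\quad\limsup_{t\to\infty}\norm\eb\ge k/c .
\]
\end{lemma}
\begin{proof}
There are $h$ and $S$ with $\sum_{i\in S}(Pd_i(p,0))_h>\cd\gamma_h|\partial S|$; the sign can be arranged by passing to the complement of $S$. By continuity, there are $\rho,m>0$ such that
\[
\sum_{i\in S}(Pd_i(\xi,\eb))_h-\cd\gamma_h|\partial S|\ge m\qquad\text{if }\norm{\xi-p}\le2\rho,\ \norm\eb\le\rho .
\]
Let $M$ bound $\norm\Phi+1$ on this region, and let $\tau=\rho/M$.

Consider $y\triangleq\sum_{i\in S}(Pe_i)_h$. In $\dot y$, the sign terms of the edges inside $S$ cancel. Since $P\Gam$ is diagonal, each edge of $\partial S$ contributes at least $-\cd\gamma_h$. Hence, in the region above,
\[
|y|\le C\norm\eb,\qquad\dot y\ge m-cC\norm\eb,
\]
with $C>0$ independent of $c$.

Suppose that $\limsup\norm\eb<E<\rho$. After each sufficiently late time at which $\norm{\xi-p}<\rho$, the solution remains in the region for a time $\tau$, with $\norm\eb\le E$. Integration gives $2CE\ge\tau(m-cCE)$, and so $E\ge\tau m/(C(2+\tau)c)$. The claim holds with $k=\min\{\rho,\tau m/(C(2+\tau))\}$.
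\end{proof}

\begin{theorem}\label{thm:general}
Consider network \eqref{eq:network}--\eqref{eq:protocol} under the standing assumptions. If
\begin{enumerate}[(a)]
\item the network is ultimately bounded to $\Omega$;
\item $\Gd$ is connected and $\gamma_h>0$ for all $h$;
\end{enumerate}
then $\cs<\infty$, and
\begin{enumerate}[(i)]
\item for every $\varepsilon>0$ there are $c_0,\delta_0>0$ such that, if $c\ge c_0$ and $\cd\ge\cs+\varepsilon$, every solution synchronizes in finite time, after which $\xi$ solves \eqref{eq:blended}. Under a disturbance of size at most $\delta_0$, every confined solution still synchronizes in finite time.
\end{enumerate}
If moreover $P\Gam$ is diagonal and $0\le\cd<\cs$, then there is $k>0$ such that
\begin{enumerate}[(i),start=2]
\item for every $\delta>0$ and all sufficiently large $c$, there are a common-mode disturbance of size at most $\delta$ and a corresponding bounded solution with
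\begin{equation}\label{eq:residual}
k/c\le\limsup_{t\to\infty}\norm\eb\le C_0/c ;
\end{equation}
\item if $f_i,g$ are $C^1$ and the hyperbolic closed orbits in $K$ are dense in $\Rec$, then for all sufficiently large $c$ the undisturbed network has a bounded solution satisfying \eqref{eq:residual}.
\end{enumerate}
\end{theorem}
\begin{proof}
By (b), $\norm\cdot_*$ is a norm. As $\Rec$ is compact, $\cs$ is finite.

(i) Choose $\rho>0$ so that $\norm{\bar d(\xi,\eb)+\bar v}_*\le\cs+\varepsilon/2$ whenever $\dist(\xi,\Rec)$, $\norm\eb$ and $\norm{\bar v}$ are at most $\rho$. Let $c_0=c_\rho$ and $\delta_0=\min(\rho,\delta_\rho)$, as given by Proposition~\ref{prp:local}. For a confined solution and almost all large $t$, Lemma~\ref{lem:cut} and \eqref{eq:Vdot} give
\begin{equation}\label{eq:finite}
\dot V\le-\frac\varepsilon2\TV(\eb)\le-\varepsilon'\sqrt V
\end{equation}
for some $\varepsilon'>0$, because $\TV$ is a norm. Thus $V$ reaches zero in finite time and stays there. If $w=0$, then $\dot\xi=F(\xi)$ from that time on.

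(ii) Pick $p\in\Rec$ with $\kappa(p)>\cd$, and take $\rho,k$ from Lemma~\ref{lem:obstruction}. We may assume $\delta\le1$. Some $\delta/2$-loop $\zeta$ passes at distance less than $\rho$ from $p$. Let $\eb$ be a Filippov solution of
\[
\dot e_i=d_i(\zeta(t),\eb)+u_i,\qquad\eb(0)=0;
\]
this is a closed system, because $u_i$ depends only on $\eb$. Set $w\triangleq\dot\zeta-\Phi(\zeta,\eb)$. Then $(\zeta,\eb)$ solves \eqref{eq:split} with $\bar v=0$. For $c>C_0$, Lemma~\ref{lem:lyap}(ii) shows that it exists for all $t\ge0$, with $\norm\eb\le C_0/c$. By uniform continuity, for large $c$,
\[
\norm w\le\delta/2+\norm{F(\zeta)-\Phi(\zeta,\eb)}\le\delta .
\]
Since $\zeta$ is periodic, Lemma~\ref{lem:obstruction} gives the lower bound in \eqref{eq:residual}.

(iii) As $\kappa$ is continuous, the point $p$ in (ii) can be chosen on a hyperbolic closed orbit. For large $c$, Lemma~\ref{lem:hyperbolic} (see Appendix) provides a bounded undisturbed solution with $\norm\eb\le C_0/c$ and $\liminf\norm{\xi-p}\le C_1C_0/c<\rho$. Lemma~\ref{lem:obstruction} applies to it.
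\end{proof}

In Theorem~\ref{thm:general}, the required diffusive gain may grow as $\cd$ approaches $\cs$. For the class in the next theorem, a single $c_0$ serves for all $\cd$, and the case $\cd=\cs$ is settled too. Hypothesis (b) above is no longer assumed, so $\cs$ may be infinite.

\begin{theorem}\label{thm:exact}
Consider network \eqref{eq:network}--\eqref{eq:protocol} under the standing assumptions. If
\begin{enumerate}[(a)]
\item the network is ultimately bounded to $\Omega$;
\item $f_i,g$ are $C^1$, and $\Rec$ is a finite union of hyperbolic closed orbits;
\item $P\Gam$ is diagonal;
\end{enumerate}
then there is $c_0$ such that, for all $c\ge c_0$ and all $\cd\ge0$,
\begin{enumerate}[(i)]
\item global asymptotic synchronization holds if and only if $\cd\ge\cs$;
\item if $\cd\ge\cs$, then along every solution $\xi$ approaches one of the closed orbits in $\Rec$;
\item if $\cd>\cs$, $\Gd$ is connected and all $\gamma_h>0$, then every solution synchronizes in finite time.
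\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hyperbolic} to each orbit, and let $C_1,c_1$ be the largest of the resulting constants. Let $\rho>0$ be smaller than each of the resulting radii $a$, and than half the distance between any two of the orbits. Let $\ell$ be a Lipschitz constant of $(I_N\otimes P)\bar d$ on $\Omega_1$. Fix
\[
c_0>\max\{1,\ C_0,\ c_\rho,\ c_1,\ \chi\ell(1+C_1)\},
\]
which does not depend on $\cd$. For a given solution, write $E\triangleq\limsup\norm\eb$.

Suppose that $\cd\ge\cs$. By Proposition~\ref{prp:local} and continuity of $\xi$, every solution eventually satisfies $\norm\eb\le\rho$ and $\dist(\xi,\Orb)\le\rho$ for a single orbit $\Orb\subset\Rec$. Let $p$ be a point of $\Orb$ nearest to $\xi(t)$. Since $\kappa(p)\le\cd$, Lemma~\ref{lem:cut} gives $\sum_ie_i\T Pd_i(p,0)\le\cd\TV(\eb)$. The bracket in \eqref{eq:Vdot} is therefore at most
\[
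\sum_ie_i\T P\big(d_i(\xi,\eb)-d_i(p,0)\big)\le\ell\big(\dist(\xi,\Orb)+\norm\eb\big)\norm\eb .
\]
By Lemma~\ref{lem:hyperbolic}(i), $\limsup\dist(\xi,\Orb)\le C_1E$. Lemma~\ref{lem:lyap}(i) now yields
\[
E\le\frac{\chi\ell(1+C_1)}{c}\,E .
\]
As $E$ is finite and the factor is less than one, $E=0$, and then $\dist(\xi,\Orb)\to0$. This proves sufficiency in (i), and (ii). Under the conditions of (iii), it follows that $\limsup\norm{\bar d(\xi,\eb)}_*\le\cs<\cd$. Hence \eqref{eq:finite} holds for large $t$ with $\varepsilon=\cd-\cs$, which proves (iii).

Suppose instead that $\cd<\cs$. Then $\kappa(p)>\cd$ for some point $p$ of some orbit $\Orb\subset\Rec$. Take the solution near $\Orb$ given by Lemma~\ref{lem:hyperbolic}(ii). If it had $E=0$, Lemma~\ref{lem:hyperbolic}(i) would give $\liminf\norm{\xi-p}=0$, and Lemma~\ref{lem:obstruction} would give $E\ge k/c>0$. So this solution does not synchronize.
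\end{proof}

The gain $c_0$ above comes from a compactness argument. With quantitative information on the agents it can be replaced by a formula.

\begin{proposition}\label{prp:explicit}
Suppose that $\sum_ie_i\T P(f_i(x_i,z)-f_i(\tilde x,z))\le q\norm\eb^2$ on $\Omega$. Then every confined solution synchronizes in each of the following cases:
\begin{enumerate}[(i)]
\item $c>q/\lambda$ and $\cd\ge\sup_K\kappa$;
\item $c>(q+b_1b_2\beta\ell)/\lambda$, where $b_1,b_2,\beta,\ell>0$ are such that $\TV(\eb)\le\beta\norm\eb$ and $\norm{\Phi-F}\le\ell\norm\eb$ on $\Omega$, and, for some $W\in C^1$ and some function $\psi\ge0$,
\[
\nabla W\T F\le-\psi^2,\qquad\norm{\nabla W}\le b_1\psi,\qquad\kappa\le\cd+b_2\psi\qquad\text{on }K .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\sum_ie_i=0$, we have $\sum_ie_i\T Pd_i(\xi,\eb)\le q\norm\eb^2+\sum_ie_i\T Pd_i(\xi,0)$ on $\Omega$. Lemma~\ref{lem:cut} and \eqref{eq:Vdot} give
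\[
\dot V\le-(c\lambda-q)\norm\eb^2+(\kappa(\xi)-\cd)\TV(\eb),
\]
which settles (i). In case (ii), $\dot W\le-\psi^2+b_1\ell\psi\norm\eb$. The function $U\triangleq V+\frac{b_2\beta}{b_1\ell}W$ is bounded on $\Omega$ and satisfies
\[
\dot U\le-(c\lambda-q)\norm\eb^2+2b_2\beta\psi\norm\eb-\frac{b_2\beta}{b_1\ell}\psi^2\le-(c\lambda-q-b_1b_2\beta\ell)\norm\eb^2 .
\]
Thus $\norm\eb^2$ is integrable. It is also Lipschitz in time, so it tends to zero.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorem 8]{source}}]
In that theorem $z$ is absent, $\Omega$ is a ball centred at the origin, and $f_i$ is QUAD$(P,Q_i)$. We may take $q=\max_i\norm{Q_i}$, and then $q/\lambda=c^*$. The other threshold there is $\cd^*=M/(\delta_{\Gd}\min_h\gamma_h)$, where
\[
\delta_{\Gd}=\frac N2\min_S\frac{|\partial S|}{|S|(N-|S|)}
\]
and the constant $M=\norm{\,|P|\mathbf m}_\infty$ bounds, in particular, every $|(Pd_i(\xi,0))_h|$ with $\xi\in K$. Since $N\sum_{i\in S}d_i=(N-|S|)\sum_{i\in S}d_i-|S|\sum_{i\notin S}d_i$, we obtain
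\[
\Big|\sum_{i\in S}(Pd_i(\xi,0))_h\Big|\le\frac{2|S|(N-|S|)}N\,M\le\frac{M|\partial S|}{\delta_{\Gd}} .
\]
Therefore $\cs\le\sup_K\kappa\le\cd^*$, and Proposition~\ref{prp:explicit}(i) covers all the gains admitted in \cite{source}. At a given $\xi$, the ratio $\kappa(\xi)$ is computable in polynomial time by network flows \cite{benameur}, whereas finding $\delta_{\Gd}$ is a sparsest cut problem \cite{pws}.
\end{remark}

\begin{remark}
Unstable orbits cannot be left out of \eqref{eq:threshold}. Take two scalar agents $f_{1,2}(x)=(1-x^2)(x\pm1)$, joined by an edge in each layer, with $P=\Gamma=\Gam=1$. Then $F(s)=s-s^3$, $\Rec=\{-1,0,1\}$ and $\kappa(s)=|1-s^2|$. The agents agree at both attractors of $F$, yet Theorem~\ref{thm:exact} gives the critical gain $\cs=1$.
\end{remark}

\begin{remark}
With $\Gam=0$, Theorem~\ref{thm:exact} says that, under (a) and (b), strong diffusion alone achieves global asymptotic synchronization exactly when all the $f_i$ coincide on $\Rec$. The sufficiency part of this special case is akin to \cite[Theorem 3]{lee}.
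\end{remark}

\section{Analytical validation}

In both examples $n=2$, $z$ is absent and $P=\Gamma=\Gam=I_2$.

First, consider the three modified van der Pol oscillators of \cite{source}, coupled through complete graphs:\footnote{The first component is the one used in the storage function computation of \cite{source}.}
\begin{equation}\label{eq:vdp}
f_i(s)=\begin{bmatrix}s_2-\epsilon s_1\\ \mu_i\varphi(s)-s_1\end{bmatrix},\qquad
\varphi(s)\triangleq(1-s_1^2-\eta s_2^2)s_2,
\end{equation}
with $\epsilon=0.01$, $\eta=0.001$ and $\mu_i=i$. Here $\bar x\T\bar u\le0$, and $s\T f_i(s)\to-\infty$ as $\norm s\to\infty$, so the network is ultimately bounded to a ball. The mismatches are $(0,(\mu_i-2)\varphi)$ and every cut has two edges. Thus $\cs=\frac12\max_\Rec|\varphi|$, and Proposition~\ref{prp:vdp} in the Appendix gives
\[
\cs<3.2 .
\]
By Theorem~\ref{thm:general}, for all large $c$ and every $\cd\ge3.2$, all solutions synchronize in finite time. The threshold reported in \cite{source}, for asymptotic convergence with $c>3.86$, is $\cd^*=119.93$.

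Second, consider $N$ Stuart--Landau oscillators on arbitrary connected layers,
\[
f_i(s)=(\mu_i-\norm s^2)s+\omega_is^\perp,\qquad s^\perp\triangleq(-s_2,s_1),
\]
whose mean parameters satisfy $\tilde\mu>0$ and $\tilde\omega\ne0$. Let $q=\max_i\mu_i$. Then $\frac12\frac{\mathrm d}{\mathrm dt}\norm{\bar x}^2\le q\norm{\bar x}^2-\norm{\bar x}^4/N$, so we can take $\Omega=\{\norm{\bar x}^2\le2Nq\}$. Along \eqref{eq:blended}, the radius obeys $\dot r=(\tilde\mu-r^2)r$. A $\delta$-loop cannot visit a radius at which $|(\tilde\mu-r^2)r|>\delta$, since it could cross that radius in one direction only. Hence $\Rec$ consists of the origin and the circle $r=\sqrt{\tilde\mu}$, and both are hyperbolic.

The mismatch vanishes at the origin. On the circle, $\sum_{i\in S}d_i$ has constant length and rotates through all directions. By Theorem~\ref{thm:exact}, for all large $c$, global asymptotic synchronization holds if and only if
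\[
\cd\ge\cs=\sqrt{\tilde\mu}\,\max_{\varnothing\ne S\subsetneq\mathcal V}\frac1{|\partial S|}\sqrt{\Big(\sum_{i\in S}(\mu_i-\tilde\mu)\Big)^2+\Big(\sum_{i\in S}(\omega_i-\tilde\omega)\Big)^2}.
\]
When $\cs>0$, an explicit diffusive gain for sufficiency follows from Proposition~\ref{prp:explicit}(ii), with the above $q$ and with $W=(\norm s^2-\tilde\mu)^2/4$, $\psi=\norm{\nabla W}$, $b_1=1$ and $b_2=\cs/(2\tilde\mu^{3/2})$.

\section{Conclusions}

In an ultimately bounded network with strong diffusion, the discontinuous layer only has to carry the mismatch that arises on the recurrent set of the blended dynamics. For diagonal $P\Gam$, $C^1$ agents and a recurrent set made of finitely many hyperbolic closed orbits, the resulting cut condition is necessary and sufficient. We have not determined the critical discontinuous gain for small $c$. When $P\Gam$ is not diagonal, we have proved sufficiency only.

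\section*{Appendix}

\begin{lemma}\label{lem:hyperbolic}
Let $f_i,g$ be $C^1$, and let $\Orb\subset K$ be a hyperbolic closed orbit of \eqref{eq:blended}. There are $a\in(0,1]$ and $C_1,c_1>0$, independent of the gains, such that the undisturbed network has the following properties.
\begin{enumerate}[(i)]
\item If a solution satisfies $\dist(\xi,\Orb)\le a$ and $\norm\eb\le a$ for all large $t$, and $E=\limsup\norm\eb$, then
\[
\limsup_{t\to\infty}\dist(\xi,\Orb)\le C_1E,\qquad\liminf_{t\to\infty}\norm{\xi-p}\le C_1E\quad\text{for all }p\in\Orb .
\]
\item If $P\Gam$ is diagonal, $c\ge c_1$ and $\cd\ge0$, then some solution satisfies $\dist(\xi,\Orb)\le a$ and $\norm\eb\le C_0/c\le a$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Coordinates.} Let $\Orb$ be the orbit of a solution $o(\theta)$ of minimal period $T>0$, and let $X(\theta)$ be the principal fundamental matrix of the variational equation. Let the columns of $Z_0$ be a basis of the $X(T)$-invariant complement of $o'(0)$. The square of a real invertible matrix has a real logarithm, so $X(2T)Z_0=Z_0e^{2TA}$ for a real matrix $A$. By hyperbolicity, $A$ has no eigenvalue on the imaginary axis. The matrix $Z(\theta)\triangleq X(\theta)Z_0e^{-\theta A}$ is $C^1$ and $2T$-periodic, $[\,o'\ \ Z\,]$ is invertible, and
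\[
DF(o)Z=Z'+ZA .
\]
After a change of basis, $A=\operatorname{diag}(A_+,A_-)$ with $\sym A_+\ge\alpha I$ and $\sym A_-\le-\alpha I$ for some $\alpha>0$. Either block may be absent. Write $y=(y_+,y_-)$, $|y|\triangleq\max(\norm{y_+},\norm{y_-})$ and
\[
\Psi(\theta,y)\triangleq o(\theta)+Z(\theta)y,\qquad\theta\in\RR .
\]
For small $|y|$, the map $\Psi$ is a local diffeomorphism. If $\xi=\Psi(\theta,y)$ along a solution, expanding $F$ about $o(\theta)$ gives
\[
(o'+Z'y)(\dot\theta-1)+Z(\dot y-Ay)=r(\theta,y)+\Phi(\xi,\eb)-F(\xi),
\]
where $\norm r/|y|\to0$ uniformly in $\theta$ as $y\to0$. Also, $Z(\theta)y$ is uniformly transverse to the compact embedded curve $\Orb$. Hence there are $b\in(0,1/(2\alpha)]$ and $C\ge1$ such that, for $|y|\le b$ and $\norm\eb\le1$, the derivative of $\Psi$ has a uniformly bounded inverse and
\begin{gather}
|y|/C\le\dist(\Psi(\theta,y),\Orb)\le\norm{Z(\theta)y}\le C|y|,\label{eq:compare}\\
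|\dot\theta-1|+\norm{\dot y-Ay}\le\tfrac\alpha2|y|+C\norm\eb.\label{eq:normal}
\end{gather}
Choose $a\le\min\{b/(2C),1/(4C)\}$ so small that every point within $a$ of $\Orb$ equals some $\Psi(\theta,y)$ with $|y|<b$. A solution that stays within $a$ of $\Orb$ then lifts to a curve $(\theta(t),y(t))$ for all that time, because \eqref{eq:compare} keeps $|y|\le b/2$. The lift is $C^1$, since $\dot\xi=\Phi(\xi,\eb)$ is continuous.

If $\Orb=\{p\}$, use instead $\Psi(y)=p+Zy$ and $A=Z^{-1}DF(p)Z$, with a constant $Z$ giving the same block form, and omit $\theta$ throughout. In both cases, \eqref{eq:normal} implies
\begin{equation}\label{eq:cone}
\frac{\mathrm d}{\mathrm dt}\norm{y_+}\ge\alpha\norm{y_+}-\tfrac\alpha2|y|-C\norm\eb,\qquad
\frac{\mathrm d}{\mathrm dt}\norm{y_-}\le-\alpha\norm{y_-}+\tfrac\alpha2|y|+C\norm\eb .
\end{equation}
Each inequality holds almost everywhere, and at every time at which the norm being differentiated is nonzero.

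\emph{Proof of (i).} Let $Y=\limsup|y|\le b/2$. The second inequality in \eqref{eq:cone} gives $\limsup\norm{y_-}\le Y/2+CE/\alpha$. The same bound holds for $y_+$: if it were exceeded by a fixed margin at a sufficiently late time, the first inequality would make $\norm{y_+}$ grow without bound. Thus $Y\le2CE/\alpha$, and \eqref{eq:compare} gives the first claim with $C_1=2C^2/\alpha$. For an equilibrium, the second claim follows at once. For a periodic orbit, \eqref{eq:normal} and the choice of $a,b$ give $\dot\theta\ge1/2$. Hence $o(\theta(t))=p$ at arbitrarily large times, and at those times $\norm{\xi-p}\le C|y|$.

\emph{Proof of (ii).} We first check that solutions are unique in forward time and depend continuously on the initial state. For two solutions, marked with and without a hat, let
\[
D\triangleq\tfrac12\sum_i(x_i-\hat x_i)\T P(x_i-\hat x_i)+\tfrac12\norm{z-\hat z}^2 .
\]
As $P\Gam$ is diagonal, an edge of $\Gd$ with $\Delta=x_j-x_i$ contributes
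\[
-\cd\sum_h\gamma_h(\Delta_h-\hat\Delta_h)(\sigma_{ij,h}-\hat\sigma_{ij,h})\le0
\]
to $\dot D$, by monotonicity of the sign. The rest of the vector field is locally Lipschitz, so Gronwall's inequality applies.

Let $b'=a/C<b$, and choose $c_1$ so that $C_0/c_1\le\min\{a,\alpha b'/(4C)\}$. Consider the solutions that start with $\eb=0$, $\theta=0$, $y_-=0$ and $y_+$ in the closed ball $B$ of radius $b'$. While $|y|\le b'$, we have $\dist(\xi,\Orb)\le a$, and Lemma~\ref{lem:lyap}(ii) gives $\norm\eb\le C_0/c$. During that time, \eqref{eq:cone} shows that
\[
\frac{\mathrm d}{\mathrm dt}\norm{y_-}\le-\frac{\alpha b'}4\ \text{ if }\norm{y_-}=b',\qquad
\frac{\mathrm d}{\mathrm dt}\norm{y_+}\ge\frac{\alpha b'}4\ \text{ if }\norm{y_+}=b' .
\]
These solutions can therefore leave $\{|y|\le b'\}$ only through the face $\norm{y_+}=b'$, which they cross transversally. If $y_+$ is absent, no exit is possible.

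Otherwise, suppose that all of them reach that face. By transversality and continuous dependence, the first hitting time $\tau$ is a continuous function of $y_+(0)\in B$, and it vanishes on the boundary sphere. Then $y_+(0)\mapsto y_+(\tau)$ is a continuous retraction of $B$ onto its boundary, which is impossible. So some solution keeps $|y|\le b'$ for all $t\ge0$, and it has the required properties.
\end{proof}

\begin{proposition}\label{prp:vdp}
For the oscillators \eqref{eq:vdp}, $\max_\Rec|\varphi|<6.4$.
\end{proposition}
\begin{proof}
Write $(x,y)$ for $(s_1,s_2)$. The blended dynamics is
\[
\dot x=y-\epsilon x,\qquad\dot y=2(1-x^2-\eta y^2)y-x .
\]
It is odd, so $\mathcal A\triangleq\Rec\cup(-\Rec)$ is a compact union of orbits defined on $\RR$. Any $C^1$ function thus has zero derivative along the flow at a point where it attains its maximum on $\mathcal A$. In particular, with $X\triangleq\max_{\mathcal A}x\ge0$, we have $(X,\epsilon X)\in\mathcal A$.

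Let $x_0=-(1+\sqrt{17})/4$, the negative root of $2-2x^2-x$, and define
\[
G(x)\triangleq\begin{cases}
2x-\frac23x^3,&x\ge0,\\
2x-\frac23x^3-\frac12x^2,&x_0\le x\le0,\\
G(x_0),&x<x_0 .
\end{cases}
\]
This function is $C^1$, nondecreasing on $(-\infty,1]$ and decreasing on $[1,\infty)$, and $G(x_0)>-2$.

We claim that $H\triangleq y-G(x)\le3$ on $\mathcal A$. Suppose that its maximum $H^*$ exceeds $3$ and is attained at $(x,y)$. If $x\le0$, then $y>1$, and
\[
\begin{aligned}
\dot H&\le(2-2x^2-x)y-2\eta y^3<0&&\text{if }x\le x_0,\\
\dot H&=x(y-1)-2\eta y^3+\epsilon xG'(x)<0&&\text{if }x_0\le x\le0 .
\end{aligned}
\]
If $x>0$, then $y=H^*+G(x)\ge0$. This is clear for $x\le1$, while for $1<x\le X$ it follows from $G(x)\ge G(X)\ge\epsilon X-H^*$. Hence $\dot H=-2\eta y^3-x+2\epsilon x(1-x^2)<0$. Every case contradicts $\dot H=0$, which proves the claim.

The claim gives $G(X)\ge-3$. As $G(2.24)<-3$, we get $|x|<2.24$ on $\mathcal A$. By symmetry it is enough to bound $|\varphi|\le|1-x^2|y+\eta y^3$ for $0\le y\le3+G(x)$. Since $y\le13/3$, we have $\eta y^3<0.09$. For $|x|\le1$, the first term is at most $13/3$. For $x\le-1$, we have $y\le3+G(-1)=7/6$, so it is less than $4.7$.

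For $x\ge1$, the first term is at most $\Pi(x)\triangleq(x-1)(x+1)(3+G(x))$. On the subinterval of $(1,2.24)$ where $\Pi>0$, its three factors are positive and concave, so $\log\Pi$ is concave. At $x=1.8$, we have $\Pi=2.24\cdot2.712<6.075$ and
\[
|(\log\Pi)'|=\Big|\frac{3.6}{2.24}-\frac{4.48}{2.712}\Big|<0.045 .
\]
The tangent line to $\log\Pi$ at that point gives $\Pi\le6.075\,e^{0.045\cdot0.8}<6.3$. Therefore $|\varphi|<6.39$ on $\mathcal A$.
\end{proof}

\end{document}
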